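# Convergence of optimal paths with heterogeneous agents and elastic labor when leisure need not be normal

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the one-sector Ramsey model with several consumers, unequal discount factors and elastic labor, under standard smoothness, concavity and Inada assumptions. A single inequality between the curvature of the technology and the income effects of the most patient consumers is shown to imply convergence of all optimal paths. When capital and labor are complements, it allows leisure to be inferior up to an explicit bound, and the limit is then unique. The constant in the bound is best possible for every constant returns technology in the class. For the technology $k^aL^b$ and the highest discount factor $\beta$, optimal paths converge for all admissible preferences if and only if $(1-\beta)^2ab\le 8(1+\beta)(1-a-b)$, although the limit may depend on the initial stock.

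*JEL classification:* C61; D90; O41

*Keywords:* Heterogeneous agents; Elastic labor; Income effects; Turnpike; Optimal cycles

## 1. Introduction

Much of growth theory describes the long run by means of steady states. This is justified only if optimal paths approach them. With one consumer and a fixed labor supply, the one-sector model settles the matter because capital moves monotonically. Unequal discount factors and a choice between work and leisure can each destroy monotonicity.

With unequal discount factors, the most patient consumers come to dominate the economy (Becker, 1980; Bewley, 1982). Le Van and Vailakis (2003) show that capital still converges when labor is inelastic. Le Van, Nguyen and Vailakis (2007), henceforth LNV, extend this to elastic labor. Their Proposition 11 states that every optimal path from a positive stock tends to the unique steady state of the economy in which only the most patient consumers count. They assume that leisure is normal for everyone and that the technology is homogeneous with complementary factors. They also restrict the cross derivatives of the utility functions and their behavior on the diagonal. Their proof rests on supermodularity of the indirect utility function.

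Later work has weakened the conditions for existence of equilibrium (Goenka et al., 2012; Goenka and Nguyen, 2020) and has shown how much can go wrong with the dynamics, even with one consumer. Kamihigashi (2015) constructs preferences with any finite number of steady states, or a continuum. Sorger (2018) constructs optimal cycles of period two for every discount factor, and also chaotic paths. Iwasa and Sorger (2018) prove that periodic solutions of the neoclassical model require leisure to be inferior. The dividing line suggested by these papers is the sign of the income effect on leisure.

This paper replaces the sign condition by a quantitative one, Assumption A1 below. Let $\beta$ be the highest discount factor among consumers with positive welfare weight, $F$ the production function and $R$ the gross return on capital. Under the regularity assumptions of Section 2, our main result, Proposition 6, has the following consequences.

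1. Suppose that $F_{kL}\ge0$. Suppose also that, at every wage $F_L(k,L)$, a unit of unearned income raises the labor supply of a most patient consumer by at most
$$\frac{1+\beta}{2}\cdot\frac{F_{kL}}{(1+R)|F_{LL}|}.$$
Then all optimal paths from positive stocks converge to the same limit. Replacing the bound by zero gives the theorem of LNV, without homogeneity and without their other restrictions on preferences. For every admissible constant returns technology and every $\beta$, the factor $(1+\beta)/2$ cannot be raised.

2. Suppose that $F_{kL}^2\le 8(1+\beta)(3+\beta)^{-2}F_{kk}F_{LL}$ everywhere. Then each such path converges, whatever the income effects. For $F=k^aL^b$ the condition is also necessary for convergence under all preferences. It holds for every discount factor when $a+b\le0.97$. Thus slightly decreasing returns exclude cycles and chaos, though not multiple steady states.

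Two difficulties arise. First, the indirect utility function need not be supermodular. We show instead that the product $(1+R)p^{2/(1+\beta)}$, where $p$ is the shadow price of output, cannot rise when current capital is increased and next period's capital is reduced by the same amount. This excludes cycles of period two in the limiting stationary problem. The importance of such cycles goes back to Coppel (1955), and Mitra (2005) uses them to characterize the turnpike property in stationary aggregative models.

Second, the planner's problem is not stationary, and its limit may have a continuum of steady states along which a path could drift forever. We exclude this by combining a theorem of Block and Franke (1983) with a value-loss estimate of the kind familiar from turnpike theory (McKenzie, 1986).

Section 2 sets out the model. Section 3 studies the planner's problem and defines the income effects. Section 4 contains the results on convergence and their sharpness. Three proofs are placed in appendices.

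## 2. The model

There are $m\ge1$ consumers. In each period consumer $i$ receives a bundle $z_i=(c_i,l_i)$ of consumption and leisure in $X=\mathbb R_+\times[0,1]$, and works for $1-l_i$ units of time. Lifetime utility is $\sum_{t\ge0}\beta_i^tu^i(z_{i,t})$ with $\beta_i\in(0,1)$.

**Assumption U1.** $u^i$ is continuous, nondecreasing and concave on $\mathbb R_+^2$. On $\mathbb R_{++}^2$ it is strictly increasing and strictly concave.

**Assumption U2.** $u^i(0,0)=0$.

**Assumption U3.** $u^i$ is $C^2$ on $\mathbb R^2_{++}$. Moreover, $u^i_c(c,l)\to\infty$ as $c\to0$ for each $l>0$, and $u^i_l(c,l)\to\infty$ as $l\to0$ for each $c>0$.

Output is $F(k,L)$ and capital depreciates at the rate $\delta\in(0,1]$. We put $f(k,L)=F(k,L)+(1-\delta)k$.

**Assumption F1.** $F$ is continuous, nondecreasing and concave on $\mathbb R_+^2$, and $F(0,0)=0$.

**Assumption F2.** On $\mathbb R^2_{++}$, $F$ is $C^2$ with $F_{kk}<0$ and $F_{LL}<0$.

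**Assumption F3.** $F_k(k,L)\to\infty$ as $k\to0$ for each $L>0$, $F_L(k,L)\to\infty$ as $L\to0$ for each $k>0$, and $F_k(k,m)\to0$ as $k\to\infty$.

These six assumptions are in force throughout. They imply that $F_k,F_L>0$ on $\mathbb R^2_{++}$. They also give a stock $\bar k>0$ such that $f(k,m)>k$ for $0<k<\bar k$ and $f(k,m)<k$ for $k>\bar k$.

**Remark 1.** U1–U3 are the first three assumptions of LNV, and their technology satisfies F1–F3. Indeed, it is strictly concave and homogeneous, so its degree $\alpha$ is less than one, and it has $F_{kL}\ge0$. The identities $kF_{kk}+LF_{kL}=(\alpha-1)F_k$ and $kF_{kL}+LF_{LL}=(\alpha-1)F_L$ give F2. Homogeneity extends their Inada condition from $L=1$ to all $L>0$. Our assumptions also admit constant returns.

## 3. Planner's problem

Fix welfare weights $\lambda_i\ge0$ with sum one, and an initial stock $k_0>0$. The planner solves
$$
\max\sum_{i=1}^m\lambda_i\sum_{t=0}^\infty\beta_i^tu^i(z_{i,t})\quad\text{s.t.}\quad \sum_ic_{i,t}+k_{t+1}\le f\Big(k_t,m-\sum_il_{i,t}\Big),\quad z_{i,t}\in X,\quad k_{t+1}\ge0. \tag{P}
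$$
Let $\beta=\max\{\beta_i:\lambda_i>0\}$. The consumers in $I_1=\{i:\lambda_i>0,\ \beta_i=\beta\}$ are called *patient*. The current weights $\omega_{i,t}=\lambda_i(\beta_i/\beta)^t$ decrease geometrically to $\hat\omega_i$, which equals $\lambda_i$ for $i\in I_1$ and zero otherwise.

### 3.1. Preliminary results

We begin with individual choice.

**Lemma 1.** *Let $p,w>0$ and $\omega,x\ge0$. Consider the maximization of $\omega u^i(c,l)-p(c+wl)$ on $X$, and the maximization of $u^i$ on $\{(c,l)\in X:c+wl\le x\}$. Each problem has at most one solution, which is either zero or strictly positive.*

**Proof.** The solution is zero if $\omega=0$ in the first problem or $x=0$ in the second. Exclude these cases. For $l>0$, $d_1>0$ and small $\tau>0$, concavity gives
$$u^i(\tau d_1,l+\tau d_2)\ge\tfrac12u^i(2\tau d_1,l)+\tfrac12u^i(0,l+2\tau d_2).$$
The last term has finite slope at $\tau=0$. By U3, $u^i$ therefore has infinite slope from $(0,l)$ toward any strictly positive bundle. The same is true from $(c,0)$ with $c>0$. Neither point can be a solution.

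If there were two solutions, $u^i$ would be affine on the open segment between them. That segment lies in $\mathbb R^2_{++}$, contrary to U1. $\square$

Let $D=\{(k,y):k>0,\ y\le f(k,m)\}$, where negative $y$ is admitted for convenience. For $\omega\in\mathbb R^m_+\setminus\{0\}$ define
$$
V(\omega,k,y)=\max\Big\{\sum_i\omega_iu^i(z_i):\ z\in X^m,\ \sum_ic_i+y\le f\Big(k,m-\sum_il_i\Big)\Big\}. \tag{S}
$$
At a solution we write
$$C=\sum_ic_i,\qquad L=m-\sum_il_i,\qquad R=f_k(k,L),\qquad w=f_L(k,L).$$
If $y=f(k,m)$, only $z=0$ is feasible, so $V=0$ and $L=m$.

**Proposition 1.**

*(i) For $(k,y)\in D$, Problem (S) has a unique solution. It is continuous in $(\omega,k,y)$ and has $L>0$.*

*(ii) On $\operatorname{int}D$ the resource constraint binds and $L<m$. There is $p>0$ such that each $z_i$ maximizes $\omega_iu^i(c,l)-p(c+wl)$ on $X$.*

*(iii) For fixed $\omega$, $V$ is strictly concave and differentiable on $\operatorname{int}D$, with $V_k=pR$ and $V_y=-p$. The functions $p,w,L,R$ are locally Lipschitz there.*

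**Proof.** Let $(k,y)\in\operatorname{int}D$. The allocation $z=0$ is strictly feasible, so the resource constraint has a multiplier $p$. It is positive because the objective has no maximum on $X^m$. We have $L>0$, since at $L=0$ a little work has finite marginal cost and infinite marginal product. We have $L<m$ as soon as one bundle is strictly positive.

Linearizing $f$ in the Lagrangian gives the maximization property in (ii). By Lemma 1, every bundle is zero or strictly positive. At least one is strictly positive because $V>0$. This proves (ii).

Between two solutions each $\omega_iu^i$ must be affine, so the solutions coincide, as in Lemma 1. The feasible set is compact and upper hemicontinuous in $(k,y)$. It is lower hemicontinuous on $\operatorname{int}D$ by strict feasibility. At $y=f(k,m)$ it is lower hemicontinuous because its only element, zero, is always feasible. The maximum theorem gives (i).

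The function $V$ is concave. If it is affine on a segment of $\operatorname{int}D$, the argument for uniqueness shows that the allocation is constant on that segment. The binding constraint and $F_{kk}<0$ then force $k$, and hence $y$, to be constant. So $V$ is strictly concave.

Let $G(k,y,h)$ be the value of (S) when $h$ is added to the labor input. It is concave. At $x=(k,y,0)$ choose $j$ with $z_j\gg0$, and let $c_j$ absorb every change in resources. For $x'=(k',y',h)$ near $x$,
$$G(x')-G(x)\ge\omega_j\big[u^j\big(c_j+f(k',L+h)-f(k,L)-y'+y,\ l_j\big)-u^j(z_j)\big].$$
The right side is $C^2$ in $x'$ and vanishes at $x$. Hence $G$ is differentiable at $x$, with $\nabla G(x)=(pR,-p,pw)$, as in Benveniste and Scheinkman (1979). Moreover,
$$G(x')\ge G(x)+\nabla G(x)\cdot(x'-x)-M|x'-x|^2\quad\text{for }|x'-x|\le r,$$
where $M$ and $r$ are locally uniform in $(k,y)$ by (i).

Now let $x'$ also have $h=0$, let $\rho=|x'-x|\le r/2$, and let $d$ be a unit vector. Concavity gives
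$$G(x'-\rho d)\le G(x)+\nabla G(x)\cdot(x'-x)-\rho\nabla G(x')\cdot d.$$
Comparing with the lower bound at $x'-\rho d$, we obtain $(\nabla G(x')-\nabla G(x))\cdot d\le4M\rho$. Thus $p$, $R$ and $w$ are locally Lipschitz. So is $L$, by the implicit function theorem applied to $F_L(k,L)=w$. $\square$

The next lemma will keep capital away from zero without any homogeneity or normality.

**Lemma 2.** *$R\to\infty$ as $k\to0$, uniformly in $\omega$ and in $y\in[0,f(k,m)]$.*

**Proof.** See Appendix A. $\square$

### 3.2. Value functions and optimal policies

Write $V_t=V(\omega_t,\cdot)$ and $\hat V=V(\hat\omega,\cdot)$. Let $W_t(k)$ be the maximum of $\sum_{s\ge0}\beta^s\sum_i\omega_{i,t+s}u^i(z_{i,s})$ over plans feasible from $k$. Define $\hat W$ in the same way with the constant weights $\hat\omega$. The index $t=\infty$ will refer to this stationary problem.

The feasible plans form a compact set in the product topology, which varies upper hemicontinuously with $k$. The value functions are therefore upper semicontinuous. Being concave, they are continuous on $\mathbb R_+$. For $k>0$ and $t\le\infty$ they satisfy
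$$W_t(k)=\max_{0\le y\le f(k,m)}\{V_t(k,y)+\beta W_{t+1}(y)\}.$$
The maximizer is unique. We denote it by $\varphi_t(k)$, and by $\hat\varphi(k)$ when $t=\infty$.

Utilities are bounded on the plans feasible from any bounded set of stocks. Hence there is $\zeta\in(0,1)$ such that, for $k$ in a bounded set, $y\ge0$ and a suitable constant $M$,
$$0\le V_t-\hat V\le M\zeta^t,\qquad 0\le W_t-\hat W\le M\zeta^t. \tag{1}$$

**Proposition 2.**

*(i) $\hat\varphi$ is continuous, and $\varphi_t\to\hat\varphi$ uniformly on compact subsets of $(0,\infty)$.*

*(ii) $\varphi_t(k)>0$ for all $k>0$ and $t\le\infty$. Thus (P) has a unique solution, with $k_{t+1}=\varphi_t(k_t)$.*

*(iii) Some compact interval $J\subset(0,\infty)$ satisfies $\hat\varphi(J)\subset J$ and contains $k_t$ for all large $t$.*

**Proof.** Let $t_n\to\infty$, with $t_n=\infty$ allowed. Let $x_n\to k>0$ and $\varphi_{t_n}(x_n)\to y$. By (1) and continuity, $\hat W(k)=\hat V(k,y)+\beta\hat W(y)$. So $y=\hat\varphi(k)$, which proves (i).

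Fix $B\ge\max\{k_0,\bar k\}$, so that feasible paths from $[0,B]$ remain there. Let $W_t'$ denote the right derivative. Each $W_t$ is strictly increasing, because $V_t$ is strictly increasing in $k$. By (1) there is $\gamma>0$ with
$$W_t'\ge W_t(B+1)-W_t(B)\ge\gamma\quad\text{on }[0,B],\text{ for all }t\le\infty.$$
If the stock increases, the planner can keep the current allocation and invest the extra resources. Therefore
$$W_t'(k)\ge\beta R\,W_{t+1}'(\varphi_t(k)),\qquad k>0, \tag{2}$$
where $R$ is evaluated at $(\omega_t,k,\varphi_t(k))$. Letting $k\to0$ and using Lemma 2 gives $W_t'(0)=\infty$ for every $t$. The left side of (2) is finite, so (ii) follows.

Choose $a\in(0,B)$ such that $\beta R\ge2$ whenever $k\le a$. By (2) and concavity, $\hat\varphi(k)>k$ on $(0,a]$. Also $k_t>a$ infinitely often, since otherwise (2) would give $W_t'(k_t)\to0$. Take $0<a'<\min\{a,\min_{[a,B]}\hat\varphi\}$ and $J=[a',B]$. Then $\min_J\hat\varphi>a'$, so (i) gives $\varphi_t(J)\subset J$ for large $t$. This proves (iii). $\square$

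A *steady state* is a fixed point $k>0$ of $\hat\varphi$. A *two-cycle* is a pair of distinct positive stocks which $\hat\varphi$ interchanges. From now on $p,w,L,R,C$ refer to the weights $\hat\omega$, except in Appendices A and C.

Suppose that $(k,\hat\varphi(k))\in\operatorname{int}D$. The envelope argument and the first-order condition show that $\hat W$ is differentiable at $k$ and that
$$\hat W'(k)=pR,\qquad p/\beta\in\partial\hat W(\hat\varphi(k)). \tag{3}$$
At a steady state, $\hat V(k,k)=(1-\beta)\hat W(k)>0$. So $(k,k)\in\operatorname{int}D$, and (3) gives $\beta R=1$.

### 3.3. Income effects

Let $n^i(w,x)=1-l$ be the labor supplied when $u^i$ is maximized on $X$ subject to $c+wl\le x$. Define $E(w)$ as the smallest closed interval, possibly unbounded, that contains zero and all the quotients
$$\frac{n^i(w,x')-n^i(w,x)}{x'-x},\qquad i\in I_1,\quad x'>x\ge0.$$
Thus $E(w)$ is the range of the patient consumers' income effects on labor at the wage $w$. It contains positive numbers exactly when leisure is somewhere inferior for one of them at that wage.

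**Remark 2.** LNV assume $u^i_{cc}/u^i_c\le u^i_{cl}/u^i_l$, which says that $u^i_l/u^i_c$ is nondecreasing in $c$. If this holds for $i\in I_1$, then $E(w)\subset(-\infty,0]$. Indeed, suppose that leisure falls from $l$ to $l'$ as income rises from $x$ to $x'$. By strict concavity the marginal rate of substitution exceeds $w$ at $(x-wl',l')$. It then exceeds $w$ at $(x'-wl',l')$, so that bundle is not optimal.

The range $E(w)$ also governs the patient consumers as a group. For any positive value $v$ taken by $\sum_i\hat\omega_iu^i$ on $X^m$, let
$$e(w,v)=\min\Big\{\sum_i(c_i+wl_i):\ z\in X^m,\ \sum_i\hat\omega_iu^i(z_i)\ge v\Big\}.$$
Let $N(w,v)$ be total labor at the minimizer.

**Lemma 3.**

*(i) The minimizer is unique. The function $e$ is strictly increasing in $v$ and has $e_w=m-N$. The function $N$ is nondecreasing in $w$.*

*(ii) For $v'\ne v$,*
$$\frac{N(w,v')-N(w,v)}{e(w,v')-e(w,v)}\in E(w).$$

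*(iii) Let $(k,y)\in\operatorname{int}D$ and $v=\hat V(k,y)$. The solution of (S) is the minimizer at $(w,v)$, and $v'-v\le p\,[e(w,v')-e(w,v)]$ for every $v'$.*

*(iv) Let two points of $\operatorname{int}D$ have prices $(p,w)$, $(p',w')$ and values $v<v'$. Then*
$$\ln p'-\ln p\le\varepsilon\,(w'-w)$$
*for some $w''$ between $w$ and $w'$ and some $\varepsilon\in E(w'')$.*

**Proof.** (i) The utility constraint can be satisfied strictly, so it has a multiplier $\nu$. Since $v>0$, we have $\nu>0$, and the constraint binds. At a minimizer each $z_i$ maximizes $\hat\omega_iu^i-\nu^{-1}(c+wl)$, so Lemma 1 gives uniqueness. Strict monotonicity in $v$ follows because the constraint binds. As a function of $w$, $e$ is a minimum of affine functions with a unique minimizer. It is therefore concave with derivative $m-N$.

(ii) The multipliers $\nu,\nu'$ differ, because the minimizers do. Let $x_i,x_i'$ be the individual expenditures. Adding the two optimality inequalities of consumer $i$ gives $(\nu'-\nu)(x_i'-x_i)\ge0$. So all expenditures move in the same direction. A patient consumer supplies $n^i(w,x_i)$ and $n^i(w,x'_i)$, and all other bundles are zero. The quotient in (ii) is thus a convex combination of individual quotients.

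(iii) Sum the inequalities of Proposition 1(ii). If $x$ is total expenditure at the solution of (S), every allocation with utility at least $v'$ costs at least $x+(v'-v)/p$. Taking $v'=v$ shows that $x=e(w,v)$.

(iv) Put $\psi(\cdot)=e(\cdot,v')-e(\cdot,v)>0$. Applying (iii) at both points gives $p'\psi(w')\le v'-v\le p\psi(w)$. Hence $\ln p'-\ln p\le\ln\psi(w)-\ln\psi(w')$. By (i) and (ii), the derivative of $-\ln\psi$ at any $w''$ belongs to $E(w'')$. The mean value theorem completes the proof. $\square$

## 4. Dynamic equilibrium properties

We first show that a two-cycle of the stationary problem is the only possible obstacle to convergence in (P). No restriction is placed on the set of steady states.

We use two facts about a continuous map $\varphi$ of a compact interval into itself. First, if $\varphi$ has no point of least period two, then all its periodic points are fixed (Sharkovsky, 1964). Second, if its periodic points form a closed set, then every chain recurrent point is periodic (Block and Franke, 1983). Here $x$ is *chain recurrent* if, for every $\rho>0$, there are $n\ge1$ and points $x=x_0,\dots,x_n=x$ with $|x_{j+1}-\varphi(x_j)|<\rho$.

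**Proposition 3.** *Suppose that $\hat\varphi$ has no two-cycle. Then the optimal capital sequence of (P) converges to a steady state $k^s$. The bundles $z_{i,t}$ converge to the solution of (S) at $(\hat\omega,k^s,k^s)$. In particular, $z_{i,t}\to0$ for $i\notin I_1$.*

**Proof.** By Proposition 2, the path eventually lies in $J$ and $k_{t+1}-\hat\varphi(k_t)\to0$. Every limit point of the path is therefore chain recurrent for $\hat\varphi|_J$. By the two facts above it is a steady state. It follows that $k_{t+1}-k_t\to0$, so the set $\Lambda$ of limit points is a compact interval of steady states.

Suppose that $\Lambda$ is not a single point. On $\Lambda$ we have $\hat W(k)=\hat V(k,k)/(1-\beta)$ and, by (3),
$$q(k):=\hat W'(k)=p(k,k)/\beta.$$
By Proposition 1(iii), $q$ is strictly decreasing and Lipschitz on $\Lambda$. Choose a nondegenerate compact interval $J'\subset\operatorname{int}\Lambda$. Since $q$ is absolutely continuous, there are $\gamma>0$ and a set $A\subset J'$ of Lebesgue measure $|A|>0$ on which $q'\le-\gamma$.

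Let $J_t$ be the interval with endpoints $k_t$ and $k_{t+1}$. Let $t$ be large and suppose that $J_t$ meets $A$. Then $J_t\subset\Lambda$. By (1) and the Bellman equation,
$$\hat W(k_t)\le W_t(k_t)\le\hat V(k_t,k_{t+1})+\beta\hat W(k_{t+1})+2M\zeta^t.$$
Since $k_t$ is a steady state, concavity of $\hat V$ gives
$$\hat V(k_t,k_{t+1})\le(1-\beta)\hat W(k_t)-\beta q(k_t)(k_{t+1}-k_t).$$
Combining the two inequalities, we obtain
$$
\frac{2M}{\beta}\zeta^t\ge\hat W(k_t)+q(k_t)(k_{t+1}-k_t)-\hat W(k_{t+1})
=\int_{J_t}|k_{t+1}-x|\,|q'(x)|\,dx\ge\frac\gamma2|A\cap J_t|^2.
$$
Hence $\sum_t|A\cap J_t|<\infty$. But the path crosses $J'$ infinitely often, and each crossing adds at least $|A|$ to this sum. This is a contradiction.

So $k_t$ converges. The claims about bundles follow from Proposition 1(i). $\square$

To exclude two-cycles we introduce a joint condition on technology and preferences. Put $\theta=2/(1+\beta)>1$ and
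$$H(k,L,\varepsilon)=F_{kk}+(1+\theta)\eta F_{kL}+\theta\eta^2F_{LL},\qquad\text{where }\eta=(1+f_k)\varepsilon.$$
With $\kappa=F_{kL}/|F_{LL}|$, this can be written
$$H=(F_{kk}+\kappa F_{kL})+F_{LL}(\kappa-\eta)(\kappa-\theta\eta). \tag{4}$$
The first term is nonpositive by concavity. So $H$ can be positive only if $\eta$ lies strictly between $\kappa/\theta$ and $\kappa$.

**Assumption A1.** $H(k,L,\varepsilon)\le0$ for all $k>0$, $L\in(0,m)$ and $\varepsilon\in E(F_L(k,L))$.

The following lemma takes the place of supermodularity.

**Lemma 4.** *Under A1, the product $(1+R)p^\theta$ is nonincreasing in $\tau$ along any segment $\tau\mapsto(k+\tau,y-\tau)$ in $\operatorname{int}D$.*

**Proof.** All the functions involved are locally Lipschitz in $\tau$. It suffices to consider a point at which $p$ and $L$, and hence $w$, $R$ and $C$, are differentiable. Denote derivatives by dots and put $\pi=\dot p/p$. Suppose, contrary to the claim, that
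$$\dot R+\theta(1+R)\pi>0. \tag{5}$$

*Step 1: the number $\varepsilon^*=\pi/\dot w$ is well defined and makes $H$ positive.* Apply Proposition 1(ii) at two points and add the inequalities. This gives
$$(p'-p)(C'-C)-(p'w'-pw)(L'-L)\le0.$$
Since $\dot C=1+R+w\dot L$, it follows that
$$(1+R)\pi\le\dot w\dot L. \tag{6}$$
Concavity of $f$ gives $\dot R+\dot w\dot L\le0$, so $\dot R+(1+R)\pi\le0$. Comparison with (5) shows that $\pi>0$. Then $\dot w\neq0$ by (6).

Let $\eta=(1+R)\varepsilon^*$. Inequality (6) reads $\dot w(\dot L-\eta)\ge0$, and
$$\dot w=F_{kL}+F_{LL}\dot L=|F_{LL}|(\kappa-\dot L).$$
So $\dot L$ lies between $\eta$ and $\kappa$. Consider the affine function
$$g(x)=F_{kk}+xF_{kL}+\theta\eta(F_{kL}+xF_{LL}).$$
We have $g(\kappa)=F_{kk}+\kappa F_{kL}\le0$, while $g(\dot L)=\dot R+\theta\eta\dot w>0$ by (5). Therefore $g(\eta)>0$. This is the value of $H$ at the current inputs and $\varepsilon^*$.

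*Step 2: contradiction.* By continuity there is $r\in(0,1)$ such that $H(k+\tau'',L(\tau''),r\varepsilon^*)>0$ for all $\tau''$ near $\tau$. By A1, $r\varepsilon^*\notin E(w(\tau''))$. This set is an interval containing zero, so each of its elements $\varepsilon$ satisfies $\varepsilon/\varepsilon^*<r$.

Let $\tau'>\tau$ be close to $\tau$. The value $\hat V$ is larger at $\tau'$ than at $\tau$. Every wage between $w(\tau)$ and $w(\tau')$ equals $w(\tau'')$ for some $\tau''\in[\tau,\tau']$. Also $\varepsilon^*[w(\tau')-w(\tau)]>0$, because $\varepsilon^*\dot w=\pi>0$. Lemma 3(iv) therefore yields
$$\ln p(\tau')-\ln p(\tau)\le r\varepsilon^*[w(\tau')-w(\tau)].$$
Dividing by $\tau'-\tau$ and passing to the limit gives $\pi\le r\pi$, which is impossible. $\square$

**Proposition 4.** *Under A1, $\hat\varphi$ has no two-cycle.*

**Proof.** Let $k^0<k^1$ be a two-cycle and put $T=k^1-k^0$. The points $(k^0+\tau,k^1-\tau)$ lie in $\operatorname{int}D$ for $0<\tau\le T$. The point at $\tau=0$ may lie on the boundary. Put $R_0=R(0)$, $R_1=R(T)$ and $p_1=p(T)$.

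By (3), $\hat W'(k^1)=p_1R_1$. Define $p_0=\beta p_1R_1$. Holding the allocation at $\tau=0$ fixed shows that, for $k$ near $k^0$,
$$\hat W(k)\ge\hat V(k^0,k^1)+\beta\hat W\big(k^1+f(k,L(0))-f(k^0,L(0))\big),$$
with equality at $k^0$. So the concave function $\hat W$ is differentiable at $k^0$, with derivative $p_0R_0$. By (3) again, $p_1=\beta p_0R_0$. Writing $s=p_1/p_0$, we have
$$R_0=s/\beta,\qquad R_1=1/(\beta s).$$

The function $v(\tau)=\hat V(k^0+\tau,k^1-\tau)$ is continuous and strictly concave, and $v'=p(1+R)$ for $\tau>0$. It is bounded above by $\hat W(k^0+\tau)-\beta\hat W(k^1-\tau)$, with equality at $\tau=0$. Hence
$$p_1(1+R_1)<v'(0+)=p(0+)(1+R_0)\le p_0(1+R_0).$$
The outer inequality says that $(1/\beta-1)(s-1)>0$, so $s>1$. Since $p(0+)\le p_0$, Lemma 4 gives $(1+R_1)p_1^\theta\le(1+R_0)p_0^\theta$. Equivalently,
$$\theta\ln s\le\ln\frac{\beta+s}{\beta+1/s}. \tag{7}$$
Both sides vanish at $s=1$. For $s>1$, the derivative of the right side with respect to $\ln s$ is
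$$1+\frac{1-\beta^2}{1+\beta^2+\beta(s+1/s)}<1+\frac{1-\beta}{1+\beta}=\theta.$$
This contradicts (7). $\square$

Uniqueness of the limit is governed by a separate condition.

**Assumption A2.** Whenever $0<L<m$ and $\beta f_k(k,L)=1$, we have $F_{kk}+(1/\beta-1)\varepsilon F_{kL}<0$ for all $\varepsilon\in E(F_L(k,L))$.

**Proposition 5.** *Under A2 there is at most one steady state.*

**Proof.** See Appendix B. $\square$

Propositions 3–5 together give the main result.

**Proposition 6.** *Assume U1–U3, F1–F3 and A1, and let $k_0>0$. There is a steady state $k^s$, with associated bundles $(c_i^s,l_i^s)$, such that the solution of (P) satisfies:*

*(i) $k_t\to k^s$;*

*(ii) $(c_{i,t},l_{i,t})\to(c_i^s,l_i^s)$ for $i\in I_1$;*

*(iii) $(c_{i,t},l_{i,t})\to(0,0)$ for $i\notin I_1$.*

*If A2 also holds, the steady state is unique, and the limits do not depend on $k_0$.*

Assumptions A1 and A2 do not restrict the preferences of consumers outside $I_1$. We now give two cases in which they are easy to check.

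**Corollary 1.** *Suppose that, for all $k>0$ and $L\in(0,m)$, we have $F_{kL}\ge0$ and*
$$\sup E(F_L(k,L))\le\frac{1+\beta}{2}\cdot\frac{F_{kL}}{(1+f_k)|F_{LL}|}. \tag{8}$$
*Then the steady state is unique and (i)–(iii) hold for every $k_0>0$.*

**Proof.** Condition (8) says that $\theta\eta\le\kappa$. Since $\kappa\ge0$, it also gives $\eta\le\kappa$. So A1 follows from (4).

The inequality in A2 is clear if $\varepsilon F_{kL}\le0$. Otherwise $\varepsilon$ and $F_{kL}$ are positive and $(1/\beta-1)\varepsilon<\eta\le\kappa$. The expression in A2 is then less than $F_{kk}+\kappa F_{kL}\le0$. $\square$

By Remarks 1 and 2, Corollary 1 contains Proposition 11 of LNV. In their setting the left side of (8) is zero.

**Corollary 2.** *Suppose that, for all $k>0$ and $L\in(0,m)$,*
$$F_{kL}^2\le\frac{8(1+\beta)}{(3+\beta)^2}F_{kk}F_{LL}. \tag{9}$$
*Then (i)–(iii) hold for every $k_0>0$ and all preferences satisfying U1–U3. If $F_{kL}^2\le\frac89F_{kk}F_{LL}$, this is so for all discount factors.*

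**Proof.** As a quadratic in $\eta$, $H$ has a negative leading coefficient. Condition (9) says that its discriminant $(1+\theta)^2F_{kL}^2-4\theta F_{kk}F_{LL}$ is nonpositive. So A1 holds whatever $E$ is. The constant in (9) increases from $8/9$ to $1$ as $\beta$ goes from $0$ to $1$. $\square$

We turn to sharpness. If the inequality in A1 fails at a single input vector with $\beta f_k=1$, cycles can occur.

**Proposition 7.** *Fix $F,\delta,m$ and $\beta$. Let $0<L^*<m$, $\beta f_k(k^*,L^*)=1$ and $w^*=F_L(k^*,L^*)$. Suppose that $H(k^*,L^*,\varepsilon_0)>0$ for some $\varepsilon_0$. Then there is a utility function satisfying U1–U3 such that the economy of $m$ identical consumers, with discount factor $\beta$ and equal weights, has a two-cycle. Moreover:*

*(a) If $\varepsilon_0<0$, it can be chosen so that $\sup E(w)=0$ for all $w$.*

*(b) Let $\varepsilon_0>0$, and let $\bar\varepsilon$ be a positive continuous function on an interval $(\underline w,\infty)\subset(0,\infty)$ containing $w^*$, with $\bar\varepsilon(w^*)\ge\varepsilon_0$. Then it can be chosen so that $\sup E(w)\le\bar\varepsilon(w)$ for all $w>\underline w$.*

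**Proof.** See Appendix C. $\square$

**Corollary 3.** *Fix $m$, $\delta$ and $\beta$.*

*(a) Let $F=k^aL^b$ with $a,b>0$ and $a+b\le1$. Optimal paths converge for all preferences satisfying U1–U3, all weights and discount factors consistent with $\beta$, and all $k_0>0$, if and only if*
$$(1-\beta)^2ab\le8(1+\beta)(1-a-b). \tag{10}$$
*Condition (10) holds for every $\beta$ when $a+b\le12\sqrt2-16=0.9705\ldots$*

*(b) Let $F$ satisfy F1–F3 and have constant returns. If $(1+\beta)/2$ in (8) is replaced by any larger number, some economy with technology $F$ satisfies the weakened bound and has a two-cycle.*

**Proof.** For each $L^*\in(0,m)$, $f_k(\cdot,L^*)$ decreases from $\infty$ to $1-\delta$. So there is $k^*$ with $\beta f_k(k^*,L^*)=1$.

(a) The ratio $F_{kL}^2/(F_{kk}F_{LL})$ is the constant $ab/((1-a)(1-b))$, and (9) rearranges to (10). Sufficiency is Corollary 2. If (10) fails, $H(k^*,L^*,\cdot)$ has positive discriminant, and Proposition 7 applies. Finally, $ab\le8(1-a-b)$ implies (10) for every $\beta$. Since $ab\le(a+b)^2/4$, it holds when $a+b\le12\sqrt2-16$.

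(b) Let $r>1/\theta$ be the new factor. Under constant returns, $\kappa=L/k$ and $F_{kk}+\kappa F_{kL}=0$. The wage is a continuous, strictly increasing function of $k/L$, and its range is an interval $(\underline w,\infty)$. So $r\kappa/(1+f_k)$ is a positive continuous function $\bar\varepsilon$ of the wage. Choose $r'$ with $1/\theta<r'<\min\{r,1\}$, and put $\varepsilon_0=r'\kappa/(1+f_k)$ at $(k^*,L^*)$. By (4), $H(k^*,L^*,\varepsilon_0)>0$. Apply Proposition 7(b). $\square$

**Remark 3.** Normal leisure alone does not exclude cycles when the factors are substitutes. Take $F=\sqrt{k+L}+\rho(\sqrt k+\sqrt L)$. As $\rho\to0$, one can choose $(k^*,L^*)$ converging to a point with $k>0$ and $0<L<m$. There $\kappa\to-1$ and $F_{kk}+\kappa F_{kL}\to0$, while $F_{LL}$ has a negative limit. By (4), Proposition 7(a) applies for small $\rho$.

**Remark 4.** A1 is imposed at all input vectors, whereas Proposition 7 produces cycles only from a failure where $\beta f_k=1$. In the two cases of Corollary 3 this is enough to identify the best constants. We do not claim that (9) is necessary for an arbitrary technology.

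## Appendix A

**Proof of Lemma 2.** Suppose that, along a sequence of solutions of (S) with $y_n\ge0$, we have $k_n\to0$ and $F_k(k_n,L_n)\le M$. We may assume that $L_n\to L$. By concavity, for all $k',L'>0$,
$$F(k',L')\le F(k_n,L_n)+Mk'+w_n(L'-L_n). \tag{A.1}$$

*Case 1: $L>0$.* The wages $w_n\le F(k_n,L_n)/L_n$ are bounded. Taking $L'=L$ in (A.1) gives $F(k',L)\le F(0,L)+Mk'$, contrary to F3.

*Case 2: $L=0$.* Then $f(k_n,L_n)\to0$, so the bundle $(c_n,l_n)$ of consumer 1 tends to $(0,1)$. For large $n$ we have $(k_n,y_n)\in\operatorname{int}D$. By Proposition 1(ii) and Lemma 1, the bundle is strictly positive and $w_n\le u^1_l/u^1_c$ there.

The numerator is at most $u^1(c_n,l_n)/l_n$, which is bounded. For every $\rho>0$, concavity gives
$$\liminf_n u^1_c(c_n,l_n)\ge\frac{u^1(\rho,1)-u^1(0,1)}{\rho}.$$
So the denominator tends to infinity by U3, and $w_n\to0$. Now (A.1) gives $F(k',1)\le Mk'$, again contrary to F3. $\square$

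## Appendix B. Uniqueness of the steady state

**Proof of Proposition 5.** Regard $R,L,w,p,C$ and $v=\hat V$ as functions of $k\in(0,\bar k)$, evaluated at $(k,k)$. Let $\beta R(k)=1$. We claim that
$$(R(k')-R(k))(k'-k)<0\quad\text{for all }k'\ne k\text{ near }k.$$
A continuous function on an interval that crosses a level strictly downward whenever it meets it can meet it only once. Every steady state has $\beta R=1$, so the claim proves the proposition.

Suppose that the claim fails along a sequence $k'\to k$. Let $\Delta$ denote the change from $k$ to $k'$. Concavity of $f$ gives $\Delta R\,\Delta k+\Delta w\,\Delta L\le0$, and hence $\Delta w\,\Delta L\le0$. Put
$$d=N(w,v')-N(w,v),\qquad x=e(w,v')-e(w,v).$$
By Lemma 3(iii), $\Delta L=N(w',v')-N(w,v)$. Since $N$ is nondecreasing in the wage, there are three possibilities:

- if $\Delta w>0$, then $d\le\Delta L\le0$;
- if $\Delta w<0$, then $0\le\Delta L\le d$;
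- if $\Delta w=0$, then $\Delta L=d$.

In each case $\Delta L$ lies between $0$ and $d$. By Lemma 3(ii), and since $0\in E(w)$, we can write $\Delta L=\varepsilon'x$ with $\varepsilon'\in E(w)$.

Next, Lemma 3(iii), the definition of $e$ and the concavity of $f$ give, in this order,
$$\Delta v/p\le x\le\Delta C-w\Delta L\le(R-1)\Delta k.$$
Since $\Delta v=p(R-1)\Delta k+o(\Delta k)$, it follows that $x/\Delta k\to1/\beta-1$.

The quotients $\Delta L/\Delta k$ are bounded by Proposition 1(iii). Along a subsequence, $\varepsilon'$ therefore converges to some $\varepsilon\in E(w)$, and
$$\Delta R/\Delta k\to F_{kk}+(1/\beta-1)\varepsilon F_{kL}<0.$$
This contradicts $\Delta R\,\Delta k\ge0$. $\square$

## Appendix C. Construction of cycles

We choose the path first and then build preferences that support it, an approach also taken by Kamihigashi (2015) and Sorger (2018). The additional task here is to control the income effects at every bundle.

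**Claim C.1.** *Let $z_0,z_1,P_0,P_1\in\mathbb R^2_{++}$ satisfy $(P_1-P_0)\cdot(z_1-z_0)<0$. Then some $u$ satisfying U1–U3 has $\nabla u(z_j)=P_j$ for $j=0,1$.*

**Proof.** Let $\psi(c,l)=2\nu(\sqrt c+\sqrt l)$, $Q_j=P_j-\nabla\psi(z_j)$ and $n=Q_1-Q_0$. For small $\nu>0$ we have $Q_j\gg0$ and $n\cdot(z_1-z_0)<0$. Fix a smooth nondecreasing $\chi:\mathbb R\to[0,1]$ with $\chi(0)=0$ and $\chi(1)=1$. Put
$$u(z)=Q_0\cdot z+\int_0^{n\cdot z}\chi\Big(\frac{r-n\cdot z_0}{n\cdot(z_1-z_0)}\Big)dr+\psi(z). \tag{C.1}$$
The integrand is nonincreasing, so $u$ is strictly concave. Its gradient is $Q(z)+\nabla\psi(z)$, where $Q(z)$ is a convex combination of $Q_0$ and $Q_1$ with $Q(z_j)=Q_j$. The claim follows. $\square$

**Proof of Proposition 7.**

*Step 1: the cycle.* Let $\eta=(1+1/\beta)\varepsilon_0$. Consider the inputs $(k^*+\tau,L^*+\eta\tau)$, with marginal products $R(\tau)$ and $w(\tau)$. Dots denote derivatives at $\tau=0$. The hypothesis reads $\dot R+\theta\eta\dot w>0$, and concavity gives $\dot R+\eta\dot w\le0$. Hence $\eta\dot w>0$ and $\dot R<0$.

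Put $\pi=-\beta\dot R/2>0$. The hypothesis becomes
$$\pi<\varepsilon_0\dot w. \tag{C.2}$$
So $\varepsilon^*=\pi/\dot w$ lies strictly between $0$ and $\varepsilon_0$.

For small $\tau_1>0$ there is $\tau_0=-\tau_1+o(\tau_1)$ with $\beta^2R(\tau_0)R(\tau_1)=1$. Write $k^j,L_j,R_j,w_j$ for the values at $\tau_j$, and $T=\tau_1-\tau_0$. Set
$$p_0=1,\quad p_1=\beta R_0,\quad P_j=p_j(1,w_j),\quad C_j=f(k^j,L_j)-k^{1-j},\quad z_j=\frac1m(C_j,\ m-L_j).$$
Then $p_j=\beta p_{1-j}R_{1-j}$ for both $j$. Concavity gives $f(k^*,L^*)\ge k^*/\beta>k^*$, so $z_j\gg0$ for small $T$. Expanding,
$$P_1-P_0=T(\pi,\ \pi w^*+\dot w)+o(T),\qquad m(z_1-z_0)=T(1+1/\beta+w^*\eta,\ -\eta)+o(T).$$
The scalar product of these vectors is $T^2(1+1/\beta)(\pi-\varepsilon_0\dot w)+o(T^2)$. By (C.2) it is negative for small $T$. Take $u$ as in (C.1).

*Step 2: optimality.* Extend the quantities and prices periodically in $t$. For any feasible plan from $k^0$, marked by primes, concavity of $u$ and $f$ gives
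$$\sum_i[u(z_{i,t}')-u(z_t)]\le p_t[(C_t'-C_t)-w_t(L_t'-L_t)]\le p_t[R_t(k_t'-k_t)-(k_{t+1}'-k_{t+1})].$$
Multiply by $\beta^t$ and sum. The right side telescopes to zero, because $p_t=\beta p_{t+1}R_{t+1}$ and stocks are bounded. So the periodic plan is optimal.

*Step 3: income effects.* Let $\xi^*=w^*+1/\varepsilon^*$. Choose $\sigma\in(0,w^*/2)$ such that, whenever $|w-w^*|\le2\sigma$ and $|\xi-\xi^*|\le\sigma$,
$$\xi<w\ \text{ in case (a)};\qquad w>\underline w,\quad \xi>w,\quad \frac1{\xi-w}<\bar\varepsilon(w)\ \text{ in case (b)}. \tag{C.3}$$
By the expansion of $P_1-P_0$, we can fix $T$ so small that the following holds for all small $\nu$. The vector $n$ is a positive multiple of $(1,\xi)$ with $|\xi-\xi^*|\le\sigma$. The vectors $Q(z)=(Q_c,Q_l)$ lie in a compact subset of $\mathbb R^2_{++}$ independent of $\nu$, and $|Q_l/Q_c-w^*|\le\sigma$.

From (C.1),
$$-D^2u=g\begin{pmatrix}1&\xi\\ \xi&\xi^2\end{pmatrix}+\begin{pmatrix}d_c&0\\0&d_l\end{pmatrix},\qquad d_c=\tfrac\nu2c^{-3/2},\quad d_l=\tfrac\nu2l^{-3/2}.$$
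Here $0\le g\le\bar g$, with $\bar g$ independent of $z$ and of small $\nu$.

Ignore the constraint $l\le1$ for the moment. At positive income, demand is interior and satisfies
$$w=\frac{Q_l+\nu l^{-1/2}}{Q_c+\nu c^{-1/2}}. \tag{C.4}$$
Differentiating $u_l=wu_c$ shows that the derivative of labor supply with respect to income is
$$\varepsilon=\frac{wu_{cc}-u_{cl}}{-(w^2u_{cc}-2wu_{cl}+u_{ll})}=\frac{g(\xi-w)-d_cw}{g(\xi-w)^2+d_cw^2+d_l}.$$
This is negative if $w\ge\xi$. For $w<\xi$ we distinguish three cases, in which $\gamma,\gamma'$ are positive constants independent of $\nu$, $w$ and the bundle.

*Case 1: $w<w^*-2\sigma$.* By (C.4), $\nu c^{-1/2}\ge\gamma$. Hence
$$d_cw\ge\frac1{2c}\cdot\frac{\nu c^{-1/2}Q_l}{Q_c+\nu c^{-1/2}}\ge\frac{\gamma'}{\nu^2}.$$
Since $g(\xi-w)\le\bar g|\xi|$, we have $\varepsilon<0$ for small $\nu$. By (C.3), this is the only case that can arise under (a).

*Case 2: $|w-w^*|\le2\sigma$.* Then $\varepsilon\le1/(\xi-w)<\bar\varepsilon(w)$ by (C.3).

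*Case 3: $w^*+2\sigma<w<\xi$.* By (C.4), $\nu l^{-1/2}\ge\gamma$, so $d_l\ge\gamma^3/(2\nu^2)$. Thus $\varepsilon\le\bar g\xi/d_l$. For small $\nu$ this is below the minimum of $\bar\varepsilon$ on $[w^*,\xi^*+\sigma]$.

Finally, imposing $l\le1$ replaces labor supply by its positive part. This preserves any nonnegative upper bound on its difference quotients, which proves (a) and (b). $\square$

**Remark 5.** The limit in Corollary 2 can depend on $k_0$, in line with the multiplicity found by Kamihigashi (2015). Suppose that $F_{kL}\ne0$ at a point with $\beta f_k=1$ and $0<L<m$, as is the case for $k^aL^b$. Near that point the curve $\beta f_k=1$ is a $C^1$ graph over $k$. Take two close points on it with $k^0<k^1$, put $C_j=f(k^j,L_j)-k^j$, and define $z_j$ as above. Then
$$C_1-C_0-w_0(L_1-L_0)=(1/\beta-1)(k^1-k^0)+o(k^1-k^0)>0.$$
So Claim C.1 applies with $P_0=(1,w_0)$ and $P_1=p_1(1,w_1)$ for small $p_1>0$. By Step 2, both constant paths are optimal.
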